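# Proving the Incompatibility of Efficiency and Strategyproofness with Seven Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that there are at least four agents and at least four alternatives, and that preferences may contain ties. Brandl, Brandt, Eberl, and Geist showed that no anonymous and neutral randomized voting rule is then both efficient and strategyproof, even if improvements and manipulations count only when they work for all consistent utility functions. Their computer-generated proof uses 47 preference profiles and was later shortened by Brandt and Lederer. This note gives a self-contained proof of the full theorem with seven profiles and six applications of strategyproofness. The first five profiles confine an outcome to two alternatives. The last two show that, however the probability is divided between these alternatives, some agent can manipulate.

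## 1 Introduction

A rule for collective decisions should neither pass up a unanimous improvement nor reward an agent for lying. For randomized rules, both demands depend on how agents compare lotteries. Gibbard (1977) counted a lie as profitable if it raises the liar's expected utility for *some* utility function consistent with her preferences. He showed that, for strict preferences and at least three alternatives, only random dictatorships exclude such lies and never select Pareto-dominated alternatives. A much milder requirement, going back to Postlewaite and Schmeidler (1986) and Bogomolnaia and Moulin (2001), excludes only lies that pay off for *every* consistent utility function.

Brandl, Brandt, Eberl, and Geist (2018) proved that even this requirement conflicts with the corresponding notion of efficiency. Their theorem applies to anonymous and neutral rules, preferences with ties, and at least four agents and four alternatives. The proof was found by an SMT solver and verified in Isabelle/HOL (Eberl, 2016). It refutes a system of 94 constraints on 47 profiles. Brandt and Lederer (2025) later gave a proof that is far easier to check by hand.

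The proof in this note is shorter still. It starts from a symmetric profile at which efficiency rules out two alternatives. Four agents then change their preferences, one after another, and only the support of the outcome has to be tracked. At the resulting profile, the outcome is a lottery over two alternatives $a$ and $b$. If $a$ has probability greater than $1/2$, the fourth agent can manipulate. Otherwise, the first agent can. No earlier result is used.

## 2 The Model

There is a set $A$ of $m$ alternatives and a set $N=\{1,\dots,n\}$ of agents. Each agent $i$ has a complete and transitive *preference relation* $\succsim_i$ on $A$. A *profile* $R=(\succsim_1,\dots,\succsim_n)$ lists these relations. We write a relation from best to worst, with braces around tied alternatives. Thus $\{a,d\},c,b$ stands for $a\sim d\succ c\succ b$.

### 2.1 Social Decision Schemes

A *lottery* $p$ is a probability distribution on $A$. Its *support* $\operatorname{supp}(p)$ consists of the alternatives $x$ with $p(x)>0$. A *social decision scheme (SDS)* $f$ assigns a lottery $f(R)$ to every profile $R$.

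An SDS is *anonymous* if reordering the relations in a profile never changes the outcome. For a permutation $\pi$ of $A$, let $\pi(R)$ be the profile obtained from $R$ by renaming each alternative $x$ as $\pi(x)$. An SDS is *neutral* if $f(\pi(R))(\pi(x))=f(R)(x)$ for all $R$, $\pi$, and $x$.

### 2.2 Efficiency and Strategyproofness

A utility function $u_i\colon A\to\mathbb R$ is *consistent* with $\succsim_i$ if $u_i(x)\ge u_i(y)$ holds exactly when $x\succsim_i y$. The utility of a lottery $p$ is $u_i(p)=\sum_x p(x)u_i(x)$.

**Definition 1.** A lottery $p$ is *dominated* at $R$ if, for all consistent utility functions $u_1,\dots,u_n$, some lottery gives every agent at least as much utility as $p$ and some agent more. An SDS $f$ is *efficient* if there is no profile $R$ at which $f(R)$ is dominated.

**Definition 2.** Let $R$ and $R'$ differ only in the relation of agent $i$. She can *manipulate from $R$ to $R'$* if $u_i(f(R'))>u_i(f(R))$ for every $u_i$ consistent with her relation in $R$. An SDS is *strategyproof* if no agent can ever manipulate.

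These are the axioms of Brandl et al. (2018). They are also called SD-efficiency and weak SD-strategyproofness, after their characterization by stochastic dominance. We will not need that characterization.

## 3 The Result

**Theorem 1** (Brandl, Brandt, Eberl, and Geist, 2018). *Let $m\ge4$ and $n\ge4$. No SDS is anonymous, neutral, efficient, and strategyproof.*

### 3.1 Related Results

Theorem 1 was preceded by special cases. Aziz, Brandt, and Brill (2013) treated SDSs that depend only on the majority relation, and Aziz, Brandl, and Brandt (2014) those that depend only on majority margins. Brandl, Brandt, and Suksompong (2016) treated extensions of random dictatorship.

Brandt (2027, Corollary 4) has recently strengthened the theorem by removing neutrality and weakening anonymity. He derives this from a theory of nominating and decisive coalitions. For five agents and five alternatives, he also gives a direct proof of an impossibility for anonymous and neutral rules under weaker efficiency and strategyproofness axioms (his Theorem 2). These strengthenings are not reproved here.

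### 3.2 Related Proofs

Table 1 compares the sizes of the direct proofs.

| Proof | Range covered | Profiles |
|---|---|---:|
| Brandl et al. (2018) | $m,n\ge4$ | 47 |
| Brandt and Lederer (2025, Theorem 5) | $m,n\ge4$ | 13 |
| Brandt (2027, Theorem 2), under weaker axioms | $m,n\ge5$ | 11 |
| This note | $m,n\ge4$ | 7 |

*Table 1. The first and third counts are up to relabeling, and the second is quoted from memory. Corollary 4 of Brandt (2027) is omitted because I have seen only the opening sections of that preprint, not the proof of the corollary.*

Several ingredients of the proof below appear in these papers.

- The first profile and its analysis come from Brandl et al. (2018), where it is called $R_{10}$. Their proof also ends at a profile whose symmetry forces the uniform lottery, though a different one.
- Carrying a support from one profile to the next through an agent's best or worst alternatives (Lemma 3) is a known device. It is used by Brandt and Lederer (2025) and stated as Lemma 1 by Brandt (2027).
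- Step 2 is a symmetric counterpart of an argument of Brandt (2027, Section 4.1), who forces a single winner by confining the outcome to two pairs with one common element.

The contribution of this note is the short route that joins these ingredients, in particular the pair of deviations that finishes the proof.

## 4 Proving the Result

Let $m,n\ge4$, and suppose that $f$ satisfies all four axioms. We first deal with additional agents and alternatives.

Fix a set $D=\{a,b,c,d\}$ of four alternatives. In every profile below, agents $1,\dots,4$ rank the alternatives outside $D$ in a single tie strictly below $D$. All other agents are completely indifferent. A profile is therefore specified by four relations on $D$.

**Lemma 1.** *Every such profile $R$ satisfies $\operatorname{supp}(f(R))\subseteq D$.*

*Proof.* Moving probability from $A\setminus D$ to $a$ benefits agents $1,\dots,4$ and leaves the others indifferent, for all consistent utility functions. ∎

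### 4.1 Anonymity and Neutrality

A permutation $\pi$ of $A$ is a *symmetry* of $R$ if $\pi(R)$ and $R$ agree up to the order of the agents.

**Lemma 2.** *If $\pi$ is a symmetry of $R$, then $f(R)(x)=f(R)(\pi(x))$ for all $x\in A$.*

*Proof.* Neutrality gives $f(R)(x)=f(\pi(R))(\pi(x))$, and anonymity gives $f(\pi(R))=f(R)$. ∎

### 4.2 Best and Worst Alternatives

**Lemma 3.** *Let $R$ and $R'$ be profiles of the above form that differ only in the relation of agent $i$, and let $\operatorname{supp}(f(R))\subseteq X$. Then $\operatorname{supp}(f(R'))\subseteq X$ if*

*(i) $X$ is the set of her best alternatives in $R'$, or*

*(ii) $X$ is the set of her worst alternatives within $D$ in $R$.*

*Proof.* Suppose that $f(R')$ puts positive probability outside $X$.

In case (i), take any utility function consistent with her relation in $R'$. Then $f(R)$ gives her the highest possible utility and $f(R')$ does not. So she can manipulate from $R'$ to $R$.

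In case (ii), take any utility function consistent with her relation in $R$. By Lemma 1, both outcomes are lotteries on $D$. Among such lotteries, $f(R)$ gives her the lowest possible utility and $f(R')$ does not. So she can manipulate from $R$ to $R'$. ∎

### 4.3 The Seven Profiles

Table 2 lists all profiles used in the proof. Each of $R^2,\dots,R^5$ differs from its predecessor only in the boxed entry. Each of $R^6$ and $R^7$ differs from $R^5$ only in the boxed entry.

| Profile | Agent 1 | Agent 2 | Agent 3 | Agent 4 | Symmetry |
|---|---|---|---|---|---|
| $R^1$ | $\{b,d\},a,c$ | $\{a,c\},d,b$ | $\{a,b\},\{c,d\}$ | $\{c,d\},\{a,b\}$ | $(a\,d)(b\,c)$ |
| $R^2$ | $\boxed{\{a,d\},c,b}$ | $\{a,c\},d,b$ | $\{a,b\},\{c,d\}$ | $\{c,d\},\{a,b\}$ | $(c\,d)$ |
| $R^3$ | $\{a,d\},c,b$ | $\boxed{\{a,b\},c,d}$ | $\{a,b\},\{c,d\}$ | $\{c,d\},\{a,b\}$ | |
| $R^4$ | $\{a,d\},c,b$ | $\{a,b\},c,d$ | $\boxed{\{a,b\},d,c}$ | $\{c,d\},\{a,b\}$ | |
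| $R^5$ | $\{a,d\},c,b$ | $\{a,b\},c,d$ | $\{a,b\},d,c$ | $\boxed{\{c,d\},b,a}$ | |
| $R^6$ | $\{a,d\},c,b$ | $\{a,b\},c,d$ | $\{a,b\},d,c$ | $\boxed{\{b,d\},c,a}$ | $(a\,b)$ |
| $R^7$ | $\boxed{\{c,d\},a,b}$ | $\{a,b\},c,d$ | $\{a,b\},d,c$ | $\{c,d\},b,a$ | $(a\,c\,b\,d)$ |

*Table 2. The symmetries are written in cycle notation and fix all alternatives outside $D$. From top to bottom, they permute the agents' relations as $(1\,2)(3\,4)$, $(1\,2)$, $(1\,4)$, and $(1\,2\,4\,3)$.*

*Proof of Theorem 1.* Write $p_k=f(R^k)$. By Lemma 1, each $p_k$ is a lottery on $D$.

**Step 1: $\operatorname{supp}(p_1)\subseteq\{a,d\}$.** By Lemma 2, $p_1(b)$ and $p_1(c)$ have a common value $\varepsilon$. Moving the probability of $b$ to $a$ and that of $c$ to $d$ changes the utility of agent $i$ by

$$\varepsilon\,\bigl(u_i(a)+u_i(d)-u_i(b)-u_i(c)\bigr).$$

For all consistent utility functions, the expression in parentheses is positive for agents 1 and 2 and zero for everyone else. Efficiency therefore forces $\varepsilon=0$.

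**Step 2: $p_2(a)=1$.** The best alternatives of agent 1 in $R^2$ are $a$ and $d$, so Lemma 3(i) gives $\operatorname{supp}(p_2)\subseteq\{a,d\}$. By Lemma 2, $p_2(d)=p_2(c)=0$.

**Step 3: $\operatorname{supp}(p_5)\subseteq\{a,b\}$.** By Step 2, the support of $p_2$ lies in $\{a,b\}$. Lemma 3(i), applied to agent 2 and then to agent 3, gives the same for $p_3$ and $p_4$. In $R^4$, the worst alternatives of agent 4 within $D$ are $a$ and $b$. So Lemma 3(ii) gives the claim.

**Step 4: some agent can manipulate from $R^5$.** By Lemma 2, $p_6(a)=p_6(b)$, so $p_6(a)\le 1/2$. The same lemma shows that $p_7$ is uniform on $D$. Positive affine transformations of a utility function do not affect comparisons of lotteries, so we may normalize utilities.

Suppose that $p_5(a)>1/2$. In $R^5$, agent 4 has the relation $\{c,d\},b,a$. Take any consistent $u_4$, normalized so that $u_4(a)=0$ and $u_4(b)=1$. Then $u_4(c)=u_4(d)>1$, and

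$$u_4(p_6)\;\ge\;1-p_6(a)\;\ge\;\tfrac12\;>\;1-p_5(a)\;=\;u_4(p_5).$$

So agent 4 can manipulate from $R^5$ to $R^6$.

Suppose instead that $p_5(a)\le1/2$. In $R^5$, agent 1 has the relation $\{a,d\},c,b$. Take any consistent $u_1$, normalized so that $u_1(b)=0$ and $u_1(a)=u_1(d)=1$. Then $u_1(c)>0$, and

$$u_1(p_7)\;=\;\tfrac12+\tfrac14\,u_1(c)\;>\;\tfrac12\;\ge\;p_5(a)\;=\;u_1(p_5).$$

So agent 1 can manipulate from $R^5$ to $R^7$.

Both cases contradict strategyproofness. ∎

## 5 Conclusion

For all $m,n\ge4$, seven profiles suffice to show that anonymity, neutrality, efficiency, and strategyproofness are incompatible when preferences may contain ties.

The proof also locates the failure of efficiency. When $m=4$, Lemma 1 holds trivially, and efficiency is used only in Step 1. Hence, for four alternatives and at least four agents, every anonymous, neutral, and strategyproof SDS returns a dominated lottery at the same profile, $R^1$.

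The longer proof of Brandl et al. (2018) has a by-product that this one lacks: it uses only misreports within Kendall tau distance two of the truth. It would be interesting to know how short a proof can be under that restriction, and whether Theorem 1 can be proved with fewer than seven profiles.
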